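# When a Few Extra Components Are Not Enough: Bicriteria Hardness of PCA with Item-Weighted Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much extra rank an efficient algorithm needs in order to minimize an item-weighted reconstruction error over orthogonal projections. To protect unpopular items, Liu, Baek and Eliassi-Rad weight each item by a negative power of its popularity. They set the weighted error aside as non-convex and optimize a linear surrogate instead. We show that their polynomial-time guarantee does not extend to the error itself, even with many more components, unless $\mathsf P=\mathsf{NP}$.

Let $\kappa$ be the ratio of the largest weight to the smallest. An algorithm may use rank $cr$, for an integer $c\ge1$, and is compared with the best projection of rank $r$. One singular value decomposition achieves error ratio $\kappa^{1/c}$. We prove that ratio $\kappa^{\Omega(1/c)}$ is NP-hard whenever $\log\kappa$ exceeds a sufficiently large constant times $c$, even for binary matrices with popularity weights. Hence, if $\mathsf P\ne\mathsf{NP}$, a constant error ratio takes rank $\Theta(r\log\kappa)$ in the worst case for large $\kappa$, and rank $\Theta(r\log n)$ on binary matrices with $n$ users.

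## 1 Introduction

Principal component analysis (PCA) approximates a user–item matrix $X$ by $XP$, where $P$ is a low-rank orthogonal projection. In collaborative filtering, the entries of $P$ serve as item similarities. Liu, Baek and Eliassi-Rad [1] showed that the leading components can specialize in popular items and neglect the rest.

**Re-weighting the items.** The direct remedy is to give item $j$ a weight $w_j$ that decreases with its popularity, and to minimize

$$\mathcal L(P)=\sum_j w_j\,\|X_{\cdot j}-(XP)_{\cdot j}\|_2^2. \tag{1}$$

Liu et al. note that this problem is non-convex. Their algorithm, *Item-Weighted PCA*, maximizes $\sum_j w_j\langle X_{\cdot j},(XP)_{\cdot j}\rangle$ instead, in polynomial time and under a hard rank constraint.

One might hope to handle (1) by loosening the rank constraint a little. For fairness between two groups of users, a single extra component suffices [2]. We determine, up to a constant factor, how much extra rank item weights require.

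**Contributions.**

1. We identify two mechanisms that together make (1) hard.
   - (a) It is NP-hard to choose ten large subspaces that are orthogonal under given bilinear forms, even with a constant relative slack in both dimension and orthogonality (Lemma 1).
   - (b) Item weights can force a projection to pay for the same conflict once per weight scale (Lemma 2).
2. We prove that at rank $cr$, error ratio $\alpha\ge2$ is NP-hard for some $\kappa=\alpha^{O(c)}$ (Theorem 3). The matrices are binary, and the weights are those of [1] with any fixed negative rational exponent. The bound on $\kappa$ does not depend on the size of the matrix.
3. We show that a simple algorithm matches this bound up to the constant in the exponent (Theorem 4 and Corollary 5).

Section 2 reviews related work. Section 3 presents the lower bound, Section 4 the algorithm, and Section 5 the implications and limitations. The proofs are in Appendix A.

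## 2 Related Work

**Fair PCA.** The closest work is [1], which proves no complexity lower bound for (1). Samadi et al. [2] and Tantipongpipat et al. [3] balance error across groups of users with an additive increase in rank. Song et al. [4] prove constant-factor inapproximability for the worst-group error and give a bicriteria algorithm. In these works each group's error is linear in $P$. Weights on the columns destroy this linearity.

| Objective | Rank used | Error guarantee |
|---|---|---|
| Two user groups [2] | $r+1$ | optimal |
| $k$ user groups [3] | $r+O(\sqrt k)$ | optimal |
| Item weights (this paper) | $\Theta(r\log\kappa)$, necessary if $\mathsf P\ne\mathsf{NP}$ | constant factor |

*Table 1: Rank used by polynomial-time algorithms that compete with rank $r$.*

**Weighted low-rank approximation.** With arbitrary entrywise weights, low-rank approximation is NP-hard [5]. Bicriteria lower bounds for missing entries were proved under graph-coloring conjectures [6, 7]. These results do not cover (1). Its weight matrix has rank one, so an SVD finds the best *unrestricted* rank-$r$ approximation, and the difficulty comes entirely from requiring the form $XP$. Our upper bound is elementary and borrows two known ideas: splitting into pieces of constant weight [7] and taking the SVD of the re-weighted matrix [8].

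**Optimization over subspaces.** General quadratic optimization over projections is NP-hard and has no FPTAS unless $\mathsf P=\mathsf{NP}$ [9]. Recent work treats structured objectives, including a quadratic problem from quantum embedding [10] and the unbalanced Procrustes problem [11]. We know of no earlier lower bound for (1) that allows extra rank.

Bei et al. [12] encode independent sets as isotropic subspaces, with one bilinear form per edge. Lemma 1 needs a constant number of forms and a constant gap. It obtains them from property (T), following the constructions of classical and quantum expanders [13, 14].

## 3 Hardness of Item-Weighted Reconstruction

### 3.1 Preliminaries

Let $X\in\mathbb R_+^{n\times m}$ have no zero column. All projections are orthogonal.

| Symbol | Meaning |
|---|---|
| $n,\ m$ | numbers of users and items |
| $p_j=\lVert X_{\cdot j}\rVert_2$ | popularity of item $j$ |
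| $w_j=p_j^\gamma$, $\gamma<0$ | popularity weights ([1] uses $\gamma=-1$) |
| $\kappa=\max_jw_j/\min_jw_j$ | spread of the weights |
| $\mathrm{OPT}_r$ | minimum of $\mathcal L$ over projections of rank at most $r$ |
| $Q=I-P$ | projection onto the discarded directions |

*Table 2: Notation.*

A *$(c,\alpha)$-solution* is a projection $P$ with $\operatorname{rank}P\le cr$ and $\mathcal L(P)\le\alpha\,\mathrm{OPT}_r$. Throughout, $\varphi$ is a 3-CNF formula.

### 3.2 Two Mechanisms of Hardness

#### 3.2.1 Mechanism 1: Ten subspaces in conflict

**Lemma 1.** *There is an absolute constant $\eta>0$ with the following property. Given $\varphi$ and an integer $d_0$, one can compute in time $\mathrm{poly}(|\varphi|,d_0)$ an integer $d\ge d_0$, integers $h_1,\dots,h_{10}\in[d]$, and integer $d\times d$ matrices $G_{ab}$ of operator norm $O(1)$, for $1\le a<b\le10$, such that:*

1. *If $\varphi$ is satisfiable, there are subspaces $V_a\subseteq\mathbb R^d$ of dimension $h_a$ with $x^\top G_{ab}y=0$ for all $a<b$, $x\in V_a$ and $y\in V_b$.*
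2. *If $\varphi$ is unsatisfiable, there are no projections $\Pi_1,\dots,\Pi_{10}$ with $\operatorname{rank}\Pi_a\ge h_a-\eta d$ for all $a$ and $\|\Pi_aG_{ab}\Pi_b\|_F^2\le\eta d$ for all $a<b$.*

An unsatisfiable formula thus costs about $\eta d$ dimensions. The second mechanism multiplies this cost while keeping the rank in the satisfiable case at $O(d)$.

#### 3.2.2 Mechanism 2: Paying once per weight scale

Take an instance from Lemma 1. Define a block upper-triangular $10d\times10d$ matrix $A$ by

$$A_{aa}=I,\qquad A_{ab}=G_{ab}-\sum_{e<a}A_{ea}^\top A_{eb}\quad(a<b).$$

Then $(A^\top A)_{ab}=G_{ab}$ for $a<b$. Both $A$ and $A^{-1}=\sum_{i=0}^{9}(I-A)^i$ are integer matrices of norm $O(1)$.

Let $R$ be a positive multiple of $20$ and let $T\ge4$. Put $L=10R$ and $o_a=(a-1)R$. We build ten groups of items and rows, and give each item and row a *level* in $\{0,\dots,L\}$. In group $a$, a vector in item space has the following coordinates.

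| Items | Coordinates | Level |
|---|---|---|
| reserve | $v_a\in\mathbb R^d$ | $o_a$ |
| hub | $x_{a,0}\in\mathbb R^{h_a}$ | $o_a$ |
| test block $i\in[R]$ | $x_{a,i}\in\mathbb R^{h_a}$ | $o_a+i$ |

There are $m_0=10d+(R+1)\sum_ah_a\le12Rd$ items. Write $v=(v_1,\dots,v_{10})$ and $(z_1,\dots,z_{10})=A^{-1}v$. The rows of group $a$ are the following linear forms, with one row for each coordinate.

| Rows | Linear forms | Level |
|---|---|---|
| sum | $\sum_{i=1}^Rx_{a,i}-2x_{a,0}$ | $0$ |
| test block $i\in[R]$ | $x_{a,i}+x_{a,0}$ | $o_a+i$ |
| reserve | $z_a$ | $o_a+R$ |

Scale each row $y$ by $T^{-\operatorname{lev}(y)/2}$ and give item $j$ the weight $T^{\operatorname{lev}(j)}$. The error of $P=I-Q$ becomes

$$\mathcal E(Q)=\sum_{y,j}T^{\operatorname{lev}(j)-\operatorname{lev}(y)}\,(y^\top Qe_j)^2. \tag{2}$$

Informally, a direction is cheap to discard if, for some $\ell$, it uses only items of level at most $\ell$ and is orthogonal to all rows of level below $\ell$. Take two such directions from different levels of one group, with hub values $\xi$ and $\xi'$. Their hub and test coordinates contribute $-\xi^\top\xi'$ to their inner product. To be orthogonal, they must cancel this term on the reserve items.

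One subspace of the reserve can serve all $R$ levels of its group. However, different groups need subspaces that are orthogonal under the forms $G_{ab}$. Each missing reserve dimension is therefore missed at about $R$ levels.

**Lemma 2.** *There is an absolute constant $\delta\in(0,1/4]$ such that:*

1. *If $\varphi$ is satisfiable, there are pairwise orthogonal subspaces $S_1,\dots,S_L$ whose sum has codimension at most $20d$. Moreover, $\mathcal E(Q)\le100Rd$ whenever $Q$ projects onto a sum of subspaces $S'_\ell\subseteq S_\ell$.*
2. *If $\varphi$ is unsatisfiable and $R,T\ge1/\delta$, no projection $Q$ has both $\operatorname{rank}(I-Q)\le\delta Rd$ and $\mathcal E(Q)\le\delta TRd$.*

The gap is $\Omega(R)$ in rank and $\Omega(T)$ in error, and the spread is $T^{10R}$.

### 3.3 The Lower Bound on Binary Matrices

The construction above has signed entries and freely chosen weights. Both can be removed at a cost of $O(d)$ in rank.

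**Theorem 3.** *Fix a rational $\gamma<0$. There is a constant $C=C(\gamma)$ with the following property. Given $\varphi$ and integers $c\ge1$ and $\alpha\ge2$, one can compute in time $\mathrm{poly}(|\varphi|,\alpha^c)$ a binary matrix $X$, a rank $r$ and a rational $\tau>0$ such that the weights $w_j=p_j^\gamma$ have spread at most $\alpha^{Cc}$, and:*

1. *if $\varphi$ is satisfiable, then $\mathrm{OPT}_r\le\tau$;*
2. *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}_{cr}>2\alpha\tau$.*

*The number of items is at most $\mathrm{poly}(|\varphi|,c)$. If $X$ may have nonnegative integer entries, the running time is $\mathrm{poly}(|\varphi|,c,\log\alpha)$.*

## 4 A Matching Algorithm: Tiered PCA

### 4.1 Algorithm Description

Scale the weights so that the smallest is $1$, and put $\rho=\kappa^{1/c}$.

1. Assign each item $j$ to a tier $t\in\{0,\dots,c-1\}$ with $\rho^t\le w_j\le\rho^{t+1}$. Let $\tilde D$ be diagonal with $\tilde D_{jj}=\rho^{t/2}$.
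2. Compute the leading $r$ right singular vectors of $X\tilde D$.
3. Restrict each of these vectors to each tier, and return the projection onto the span of the restrictions.

As is usual for PCA, we treat the SVD as a polynomial-time primitive.

**Theorem 4.** *For every $X$, all positive weights and every integer $c\ge1$, Tiered PCA returns a $(c,\kappa^{1/c})$-solution.*

**Corollary 5.** *Assume $\mathsf P\ne\mathsf{NP}$, and use the weights $p_j^\gamma$ for a fixed rational $\gamma<0$. The following hold for polynomial-time algorithms in the worst case, with constants depending only on $\gamma$.*

1. *Fix an integer $c\ge1$ and $\kappa\ge2^{Cc}$. On binary matrices of spread at most $\kappa$, the best error ratio at rank $cr$ lies between $\kappa^{1/(2Cc)}$ and $\kappa^{1/c}$.*
2. *Fix an integer $\alpha\ge2$ and $\kappa\ge\alpha^C$. On binary matrices of spread at most $\kappa$, ratio $\alpha$ takes rank $\Theta(r\log\kappa/\log\alpha)$.*
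3. *On all binary matrices with $n$ users, ratio $2$ takes rank $\Theta(r\log n)$.*
4. *On nonnegative integer matrices of unrestricted spread, no algorithm finds an $(m^{\zeta},2^m)$-solution, for some constant $\zeta>0$.*

### 4.2 Comparison with Baselines

Ordinary PCA is Tiered PCA with $c=1$, so its ratio is at most $\kappa$.

Item-Weighted PCA was not designed for (1), and without its optional accuracy constraint it has no finite ratio at any rank. Take $X=(1\;\;2)$ and $\gamma=-1$. Its objective is $(1,1)\,P\,(1,2)^\top$. For every rank budget of at least one, its semidefinite program returns the projection onto the bisector of $(1,1)$ and $(1,2)$. This projection has positive error, whereas $\mathrm{OPT}_1=0$.

## 5 Discussion

**Implications.** Theorem 3 gives a complexity-theoretic reason for the decision in [1] to change the objective. In the worst case, an efficient method that keeps objective (1) and a constant ratio must spend $\Omega(r)$ components for each constant-factor range of popularity. This holds even though $r$ components in total would suffice.

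**Limitations.** The bounds match only up to the constant $C$, which is large and which we have not estimated. They do not predict behavior on datasets such as LastFM. The rank $r$ grows with the hard instances. The lower bound concerns orthogonal projections and fails for general low-rank similarity matrices. Finally, Tiered PCA assigns zero similarity to items in different tiers, and we make no claim about the quality of its recommendations.

## 6 Conclusions

For PCA with item-weighted reconstruction error, multiplying the rank by $c$ reduces the guaranteed error ratio from $\kappa$ to $\kappa^{1/c}$. If $\mathsf P\ne\mathsf{NP}$ and $\kappa\ge2^{Cc}$, no efficient algorithm improves this exponent by more than a constant factor, even on binary data with popularity weights. Determining the best constant remains open.

## A Proofs

### A.1 Proof of Lemma 1

We use two published results.

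**Gap independent set [15, 16].** There are constants $\Delta$ and $\beta>0$ and a polynomial-time map from $\varphi$ to a graph on $N$ vertices with degree at most $\Delta$, together with an integer $1\le s<N$. If $\varphi$ is satisfiable, the graph has an independent set of size $s$. Otherwise, all independent sets have size less than $s-\beta N$.

**Kazhdan's property (T) [17].** There is a constant $K$ such that, for every orthogonal representation $\pi$ of $\mathrm{SL}_3(\mathbb Z)$, every vector $\xi$ is within distance $K\max_E\|\pi(E)\xi-\xi\|$ of the invariant vectors. Here $E$ ranges over the six elementary matrices $I+e_ie_j^\top$ with $i\ne j$.

**Construction.** We fix $\eta$ at the end. Let $\Omega$ be the set of points of the smallest projective plane over a prime field with $|\Omega|\ge\max(2N,1/\eta,d_0)$. Put $d=|\Omega|N$ and identify $\mathbb R^d$ with $\mathbb R^\Omega\otimes\mathbb R^N$. Define eight orthogonal matrices.

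- $U_0=I$.
- $U_1,\dots,U_6$ permute $\Omega$ according to the six elementary matrices.
- $U_7$ is diagonal, with entry $\sigma_u(\omega)\in\{\pm1\}$ at $(\omega,u)$. Any two of $\sigma_1,\dots,\sigma_N$ differ in at least $|\Omega|/4$ places.

To obtain the $\sigma_u$, take $N$ rows of the largest Sylvester–Hadamard matrix of order at most $|\Omega|$ and pad them with ones.

Let $\mathrm{Adj}$ be the adjacency matrix. Set $h_1=h_2=|\Omega|s$ and $G_{12}=I\otimes\mathrm{Adj}$. For $0\le i\le7$, set

$$h_{3+i}=d-|\Omega|s,\qquad G_{1,3+i}=I,\qquad G_{2,3+i}=U_i^\top.$$

All other $G_{ab}$ are zero.

**Part 1.** Let $S$ be an independent set of size $s$. Take $V_1=V_2=\mathbb R^\Omega\otimes\mathbb R^S$ and $V_{3+i}=V_1^\perp$. Every $U_i$ preserves $V_1$, so all the conditions hold.

**Part 2.** Suppose that such projections exist. Write $F\sim F'$ if $\|F-F'\|_F=O(\sqrt{\eta d})$, with a constant independent of $\eta$. Any two projections satisfy

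$$\|I-\Pi-\Pi'\|_F^2=d-\operatorname{tr}\Pi-\operatorname{tr}\Pi'+2\|\Pi\Pi'\|_F^2.$$

Hence $\Pi_1\sim I-\Pi_{3+i}\sim U_i\Pi_2U_i^\top$ for every $i$. The case $i=0$ gives $\Pi_1\sim\Pi_2$, and therefore $\Pi_1\sim U_i\Pi_1U_i^\top$ for every $i$.

Apply property (T) to the conjugation action on $d\times d$ matrices. It gives $\Pi_1\sim\bar\Pi$, where $\bar\Pi$ is the average of the conjugates of $\Pi_1$. The action on $\Omega$ is 2-transitive, so

$$\bar\Pi=(I-E_0)\otimes M+E_0\otimes M',\qquad 0\preceq M,M'\preceq I,$$

where $E_0$ projects onto the constant vectors. Since $\|M'-M\|_F^2\le N\le\eta d$, we get $\Pi_1\sim I\otimes M$.

It follows that $I\otimes M\sim U_7(I\otimes M)U_7$. On the other hand,

$$\|I\otimes M-U_7(I\otimes M)U_7\|_F^2=\sum_{\omega,u,u'}\bigl(1-\sigma_u(\omega)\sigma_{u'}(\omega)\bigr)^2M_{uu'}^2\ge|\Omega|\sum_{u\ne u'}M_{uu'}^2.$$

Thus $\Pi_1\sim\Pi_2\sim\Lambda$, where $\Lambda=I\otimes\operatorname{diag}(t)$ and $t_u=M_{uu}\in[0,1]$.

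Now $\|\Lambda\|_F^2\ge\operatorname{tr}\Pi_1-O(\sqrt\eta\,d)$ and $\Lambda G_{12}\Lambda\sim0$. Dividing by $|\Omega|$ gives

$$\sum_ut_u^2\ge s-O(\sqrt\eta\,N),\qquad\sum_{\text{edges }uu'}t_u^2t_{u'}^2=O(\eta N).$$

Select each vertex $u$ independently with probability $t_u^2$, and delete one endpoint of every selected edge. The result is an independent set of expected size at least $s-O(\sqrt\eta\,N)$. For a small enough constant $\eta$, this exceeds $s-\beta N$, a contradiction. ∎

### A.2 Proof of Lemma 2, Part 1

Let $A_{\cdot a}$ be the $a$-th block column of $A$. Choose a linear bijection $J_a:\mathbb R^{h_a}\to V_a$ with $\|A_{\cdot a}J_a\xi\|=\|\xi\|$. Since $A_{aa}=I$, we have $\|J_a\xi\|\le\|\xi\|$.

For $\ell=o_a+i$ with $i\in[R]$, and for $\xi\in\mathbb R^{h_a}$, define $u_\ell(\xi)$ by

$$x_{a,0}=\xi,\qquad x_{a,j}=-\xi\ \ (1\le j<i),\qquad x_{a,i}=(i+1)\xi,\qquad z_a=J_a\xi,$$

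with all other blocks of $x$ and $z$ equal to zero. These vectors are a variant of Helmert's orthogonal contrasts. Let $S_\ell$ be the range of $u_\ell$.

Within a group, for $i<i'$, the inner product is

$$\bigl(1+(i-1)-(i+1)+1\bigr)\,\xi^\top\xi'=0.$$

For groups $a<b$, it is $(J_a\xi)^\top G_{ab}J_b\xi'=0$. So the $S_\ell$ are pairwise orthogonal, and their sum has codimension $10d+\sum_ah_a\le20d$.

The vector $u=u_\ell(\xi)$ has $\|u\|^2=(i+1)(i+2)\|\xi\|^2$. It is supported on levels at most $\ell$, because $A$ is upper triangular. The rows that do not vanish on $u$ all belong to group $a$. They take the value $(i+2)\xi$ on test block $i$, the value $\xi$ on later test blocks, and the value $J_a\xi$ on the reserve. Therefore

$$\sum_yT^{\ell-\operatorname{lev}(y)}(y^\top u)^2\le\bigl((i+2)^2+2\bigr)\|\xi\|^2\le2\|u\|^2. \tag{3}$$

Let the columns of $B$ consist of orthonormal bases of the $S'_\ell$. Let $\Gamma$ be diagonal, with entry $T^{\ell/2}$ for each column from $S'_\ell$. Let $Y$ be the matrix of scaled rows, and let $D=\operatorname{diag}(T^{\operatorname{lev}(j)/2})$. Then

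$$\mathcal E(Q)=\|YBB^\top D\|_F^2\le\|YB\Gamma\|_F^2\,\|DB\Gamma^{-1}\|^2.$$

By (3), the first factor is at most $2m_0$. The support property gives $DB\Gamma^{-1}=\sum_{t\ge0}T^{-t/2}B^{(t)}$, where $B^{(t)}$ keeps the entries whose column level exceeds their item level by $t$. Each $B^{(t)}$ is a direct sum of submatrices of $B$, so it has norm at most $1$. Hence $\|DB\Gamma^{-1}\|\le2$, and $\mathcal E(Q)\le8m_0\le100Rd$. ∎

### A.3 Proof of Lemma 2, Part 2

Suppose that $\operatorname{rank}(I-Q)\le\delta Rd$ and $\mathcal E(Q)\le\delta TRd$. We construct the projections forbidden by Lemma 1. Implied constants are independent of $\delta,R,T$ and $d$.

Put $g=R/10$, which is even, and $\varepsilon^2=12T^{1-g}Rd$. Since $T\ge4$ and $R\ge1/\delta$, a small enough $\delta$ ensures

$$R^{18}\varepsilon^2\le\delta d. \tag{4}$$

Write $F\approx F'$ if $\|F-F'\|_F=O(R\varepsilon)$. We regard $x_{a,i}$, $v_a$ and $z_a$ as matrices acting on item space.

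**Step 1: Sorting the discarded directions.** Let $W=\operatorname{diag}(T^{\operatorname{lev}(j)})$. Choose an orthonormal basis of the range of $Q$ consisting of eigenvectors of $QWQ$. Define the *height* $\theta(u)$ of a basis vector by $u^\top Wu=T^{\theta(u)}$. Then (2) becomes

$$\mathcal E(Q)=\sum_u\sum_yT^{\theta(u)-\operatorname{lev}(y)}(y^\top u)^2.$$

Let the columns of $B$ be any subset of this basis. The following facts hold.

- **(F1)** $\mathcal E(BB^\top)\le\delta TRd$.
- **(F2)** If all heights in $B$ are at least $\ell+g$, then $\sum_{\operatorname{lev}(y)\le\ell}\|B^\top y\|^2\le\varepsilon^2$.
- **(F3)** If all heights in $B$ are at most $\ell-g$, then $\sum_{\operatorname{lev}(j)\ge\ell}\|B^\top e_j\|^2\le\varepsilon^2$.

Facts (F1) and (F2) follow from the displayed sum. For (F3), each of the at most $m_0$ columns has squared mass at most $T^{-g}$ on the items in question.

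Group $a$ has two *windows*. The matrix $B_a$ collects the basis vectors with heights in $[o_a+g,\,o_a+4g]$, and $B'_a$ collects those with heights in $[o_a+6g,\,o_a+9g]$. Put

$$H_a=x_{a,0}B_a,\qquad H'_a=x_{a,0}B'_a,\qquad Z_a=z_aB_a,\qquad Z'_a=z_aB'_a.$$

**Step 2: Two consequences of orthogonality.** Let $B$ be either window of group $a$. Write $x_b$ for the stack of $x_{b,0},\dots,x_{b,R}$. We claim that $x_bB\approx0$ and $z_bB\approx0$ for all $b\ne a$.

For $b>a$, the claim follows from (F3), since $z_b$ depends only on $v_b,\dots,v_{10}$. For $b<a$, (F2) applies to all rows of group $b$. This bounds $z_bB$ and the stack of the $(x_{b,i}+x_{b,0})B$. Moreover, the identity

$$(R+2)x_{b,0}=\sum_{i=1}^R(x_{b,i}+x_{b,0})-\Bigl(\sum_{i=1}^Rx_{b,i}-2x_{b,0}\Bigr)$$

gives $\|x_{b,0}B\|_F\le\varepsilon$. This proves the claim, and in particular $vB\approx A_{\cdot a}z_aB$.

For $a<b$, the relation $B_a^\top B_b=0$ now yields

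$$Z_a^\top G_{ab}Z_b\approx0. \tag{5}$$

Likewise, $B_a^\top B'_a=0$ yields

$$0\approx Z_a^\top(A^\top A)_{aa}Z'_a+H_a^\top H'_a+\sum_{i=1}^R(x_{a,i}B_a)^\top(x_{a,i}B'_a).$$

By (F3), the stack of the $x_{a,i}B_a$ with $i>5g$ has Frobenius norm at most $\varepsilon$. By (F2), so does the stack of the $x_{a,i}B'_a+H'_a$ with $1\le i\le5g$. The last sum is therefore $\approx-\bigl(\sum_{i=1}^Rx_{a,i}B_a\bigr)^\top H'_a$. By (F2) for the sum rows, this is $\approx-2H_a^\top H'_a$. Thus

$$H_a^\top H'_a\approx Z_a^\top(A^\top A)_{aa}Z'_a. \tag{6}$$

**Step 3: Each window uses almost the whole hub.** Fix a window $B$ of group $a$, drop the index $a$, and put $H=x_0B$. Let the $h'$ columns of $\Phi$ be an orthonormal basis for the eigenspaces of $HH^\top$ with eigenvalue at most $R^{-4}$. We show that

$$h'\le\eta d/4. \tag{7}$$

Put $Y_i=\Phi^\top x_iB$ for $0\le i\le R$. Then $\|Y_0\|_F\le R^{-2}\sqrt d$ and $\|Y_i\|_F\le\sqrt d$. With $i$ and $j$ ranging over $[R]$,

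$$\sum_i\|Y_i\|_F^2=\Bigl\|\sum_iY_i\Bigr\|_F^2+2\sum_{j<i}\langle Y_0,Y_i\rangle-2\sum_{j<i}\langle Y_j+Y_0,Y_i\rangle.$$

By (F2) for the sum rows, the first term is at most $(2\|Y_0\|_F+\varepsilon)^2=O(d)$. The second term is at most $d$.

For the third term, let $\nu_{ji}=\|(x_j+x_0)BB^\top x_i^\top\|_F$, so that $|\langle Y_j+Y_0,Y_i\rangle|\le\sqrt d\,\nu_{ji}$. Fact (F1) gives $\sum_{j<i}T^{i-j}\nu_{ji}^2\le\delta TRd$. Also $\sum_{j<i}T^{j-i}\le2R/T$. By Cauchy–Schwarz, $\sum_{j<i}\nu_{ji}\le R\sqrt{2\delta d}$. Since $\delta R\ge1$, we conclude that

$$\sum_i\|Y_i\|_F^2=O(\sqrt\delta\,Rd). \tag{8}$$

Next, take the $g$ test blocks in the middle of the window: $2g<i\le3g$ for $B_a$, and $7g<i\le8g$ for $B'_a$. Split them into disjoint pairs $(i,i+1)$. Let $F$ be the concatenation of the matrices $(x_i-x_{i+1})^\top\Phi/\sqrt2$ over these pairs. It has $gh'/2$ orthonormal columns.

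We split $\|F\|_F^2$ among four mutually orthogonal subspaces.

- The range of $I-Q$ receives at most $\delta Rd$.
- The basis vectors below the window receive at most $\varepsilon^2$, by (F3).
- The basis vectors above the window receive at most $\varepsilon^2$, by (F2). This uses the fact that $x_i-x_{i+1}=(x_i+x_0)-(x_{i+1}+x_0)$ is also a difference of test rows.
- The window receives $\frac12\sum_{\text{pairs}}\|Y_i-Y_{i+1}\|_F^2\le\sum_i\|Y_i\|_F^2$.

By (4) and (8), $gh'/2=O(\sqrt\delta\,Rd)$. So $h'=O(\sqrt\delta\,d)$, which gives (7) for small $\delta$.

**Step 4: Extracting the subspaces.** Apply (7) to both windows of group $a$, and intersect the orthogonal complements of the two small eigenspaces. The intersection has dimension at least $h_a-\eta d/2$. Each $\xi$ in it satisfies $\|H_a^\top\xi\|\ge R^{-2}\|\xi\|$ and has a least-norm preimage under $H'_a$ of norm at most $R^2\|\xi\|$. Hence $H_a^\top H'_a$ has at least $h_a-\eta d/2$ singular values of size at least $R^{-4}$.

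The error matrix in (6) has $O(R^{10}\varepsilon^2)$ singular values above $R^{-4}/2$. By (4), this count is at most $\eta d/2$ for small $\delta$. Since $\|(A^\top A)_{aa}Z'_a\|=O(1)$, Weyl's inequality shows that $Z_a$ has at least $h_a-\eta d$ singular values of size $\Omega(R^{-4})$.

Let $\Pi_a$ project onto the corresponding left singular vectors. Then $\Pi_a=Z_aK_a$ for some $K_a$ of norm $O(R^4)$. By (4) and (5),

$$\|\Pi_aG_{ab}\Pi_b\|_F^2=O(R^{18}\varepsilon^2)=O(\delta d)\le\eta d$$

for small $\delta$. This contradicts Lemma 1. ∎

### A.4 Proof of Theorem 3

In every unscaled row of Section 3.2.2, the test items have coefficient $0$ or $1$. The hub and reserve items number at most $20d$, and their coefficients are integers bounded in absolute value by an absolute integer constant $k$.

**Parameters.** Let $R$ be the least multiple of $20$ with $\delta R\ge(80k^2+22)c$. Let $T$ be the least power of $4$ with $\delta T\ge800\cdot5^{|\gamma|/2}\alpha$. Apply Lemma 1 with $d_0=L^2$, and set $r=(80k^2+22)d$. Then $R=O(c)$, $T=O_\gamma(\alpha)$ and $cr\le\delta Rd$.

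**Items.** Replace each hub or reserve item by $2k^2$ positive copies and $2k^2$ negative copies, all at its level. The new number of items $m$ satisfies $m_0\le m\le m_0+80k^2d$.

Define an isometry $\iota:\mathbb R^{m_0}\to\mathbb R^m$ that keeps the test coordinates and sends each other coordinate $u_j$ to $\pm u_j/(2k)$ on its copies, according to their signs.

For each row $y$, define a binary row $y'$ as follows. It agrees with $y$ on the test items. For each other item $j$, it has ones on $2k|y_j|$ copies whose sign is that of $y_j$. Then $\iota^\top y'=y$.

**Users.** The binary matrix $X$ has three kinds of users.

1. Each row $y'$ appears $T^{L-\operatorname{lev}(y)}$ times.
2. For each positive copy and each negative copy of the same item, the indicator of that pair appears $\Theta$ times. Here $\Theta$ is the least power of $4$ that is at least $T^{2L}m^2$.
3. For each $\ell\in\{0,\dots,L\}$, the indicator of the items of level $\ell$ appears $\mu_\ell$ times.

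To define $\mu_\ell$, let $\bar n$ be the least power of $4$ that is at least the number of users of the first two kinds and makes $\bar n^{\gamma/2}$ rational. Put $\nu_\ell=\bar n\,T^{2(L-\ell)/|\gamma|}$, and let $\mu_\ell$ be a power of $4$ in $[\nu_\ell,4\nu_\ell]$.

**Weights.** An item of level $\ell$ has $p_j^2\in[\nu_\ell,5\nu_\ell]$. Therefore

$$5^{\gamma/2}\,\bar n^{\gamma/2}T^{\ell-L}\le w_j\le\bar n^{\gamma/2}T^{\ell-L}.$$

The spread is at most $5^{|\gamma|/2}T^L\le\alpha^{Cc}$ for a suitable $C(\gamma)$. Define $\mathcal E'(Q)=\sum_jT^{\operatorname{lev}(j)-L}\|XQe_j\|^2$. Then

$$5^{\gamma/2}\,\bar n^{\gamma/2}\,\mathcal E'(Q)\le\mathcal L(I-Q)\le\bar n^{\gamma/2}\,\mathcal E'(Q). \tag{9}$$

If $Q=\iota Q_0\iota^\top$, the users of the first kind contribute exactly $\mathcal E(Q_0)$ to $\mathcal E'(Q)$, and those of the second kind contribute zero. Set $\tau=100Rd\,\bar n^{\gamma/2}$.

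**Satisfiable case.** Let $S'_\ell$ consist of those $u\in S_\ell$ for which $\iota u$ is orthogonal to all $L+1$ level indicators. Let $Q$ project onto $\sum_\ell\iota S'_\ell$. Then

$$\operatorname{rank}(I-Q)\le80k^2d+20d+L(L+1)\le r.$$

The users of the third kind also contribute zero. Lemma 2 and (9) give $\mathcal L(I-Q)\le\tau$.

**Unsatisfiable case.** Suppose that $P=I-Q$ has rank at most $cr$ and $\mathcal L(P)\le2\alpha\tau$. By (9),

$$\mathcal E'(Q)\le\lambda:=200\cdot5^{|\gamma|/2}\alpha Rd\le\delta TRd/4.$$

On the copies of one item, the pair indicators have as their Gram matrix the signless Laplacian of $K_{2k^2,2k^2}$. Its kernel is spanned by the sign vector, and its other eigenvalues are at least $1$. So, by the contribution of the second kind of users, every unit vector in the range of $Q$ lies within distance

$$\varepsilon_0=\sqrt{\lambda T^L/\Theta}\le\frac{\sqrt\lambda}{T^{L/2}m}<1$$

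of the range of $\iota$. The last inequality holds because $\lambda\le TRd\le Tm^2$.

Project the range of $Q$ onto the range of $\iota$. The image has the same dimension, and its projection has the form $\iota Q_0\iota^\top$. The largest principal angle between the two subspaces has sine at most $\varepsilon_0$, so $\|Q-\iota Q_0\iota^\top\|\le\varepsilon_0$.

The matrix with rows $T^{-\operatorname{lev}(y)/2}y'$ has Frobenius norm at most $m$. Hence

$$\sqrt{\mathcal E(Q_0)}\le\sqrt\lambda+m\,\varepsilon_0\,T^{L/2}\le2\sqrt\lambda.$$

Thus $\mathcal E(Q_0)\le\delta TRd$. Also $\operatorname{rank}(I-Q_0)=m_0-\operatorname{rank}Q\le cr\le\delta Rd$. This contradicts Lemma 2.

**Size.** There are $\mathrm{poly}(|\varphi|,c)$ items and distinct users, and each multiplicity is at most $\mathrm{poly}(m)\,\alpha^{O_\gamma(c)}$. This gives the first time bound.

Every multiplicity is a power of $4$. Replacing $4^i$ equal rows by one row scaled by $2^i$ preserves $X^\top X$, and with it the weights and $\mathcal L$. This gives the integer version. ∎

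### A.5 Proof of Theorem 4

Let $U$ hold the singular vectors from the second step of the algorithm, and let $P^*$ attain $\mathrm{OPT}_r$. The output $P$ has rank at most $cr$, and its range contains the columns of $U$. It is block diagonal with respect to the tiers, so it commutes with $\tilde D$. Therefore

$$\begin{aligned}\mathcal L(P)&\le\rho\,\|X(I-P)\tilde D\|_F^2=\rho\,\|X\tilde D(I-P)\|_F^2\\&\le\rho\,\|X\tilde D(I-UU^\top)\|_F^2\\&\le\rho\,\|X\tilde D-XP^*\tilde D\|_F^2\le\rho\,\mathrm{OPT}_r.\end{aligned}$$

The last line uses the Eckart–Young theorem and then $\tilde D_{jj}^2\le w_j$. ∎

### A.6 Proof of Corollary 5

On the instances of Theorem 3, a $(c,\alpha)$-solution has error at most $\alpha\tau$ if $\varphi$ is satisfiable, and more than $2\alpha\tau$ otherwise. Evaluating its error approximately therefore decides $\varphi$. It remains to choose parameters for which the reduction runs in polynomial time.

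1. Take $\alpha=\lfloor\kappa^{1/(Cc)}\rfloor\ge\kappa^{1/(2Cc)}$. The upper bound is Theorem 4.
2. Take $c=\lfloor(\log_\alpha\kappa)/C\rfloor$ in Theorem 3, and $c=\lceil\log_\alpha\kappa\rceil$ in Theorem 4.
3. Take $\alpha=2$ and $c=\lceil\log_2|\varphi|\rceil$. Then $n\le2^{O(c)}$, so $c=\Omega(\log n)$. For the upper bound, a binary matrix has $1\le p_j^2\le n$, so $\kappa\le n^{|\gamma|/2}$.
4. Use the integer version with $c=|\varphi|$. Then $m\le c^q$ for some integer constant $q$. Take $\alpha=2^{c^q}$ and $\zeta=1/q$. ∎
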